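\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setN}{\mathbb{N}}
\newcommand{\setZ}{\mathbb{Z}}
\newcommand{\setQ}{\mathbb{Q}}
\newcommand{\eqdef}{\stackrel{\textrm{\tiny def}}{=}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normi}[1]{\|#1\|_\infty}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\init}{\operatorname{init}}
\newcommand{\boxof}{\operatorname{Box}}
\newcommand{\reach}{\xrightarrow{*}}

\title{Compiling Presburger Quantifiers\\ in Petri Nets and Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
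\maketitle

\begin{abstract}
Population protocols are Petri nets that decide a property of their input by stabilizing on an answer. They decide exactly the Presburger-definable properties, and quantifier-free formulas have protocols of polynomial size. For formulas with quantifiers, the known route is quantifier elimination, which costs at least an exponential. We show that this cost can be avoided. A prenex formula of size $n$ with $k$ quantifier blocks can be compiled in time $n^{O(k)}$ into a protocol with one leader that may create and destroy agents. It can be compiled within the same bound into a Petri net whose initial configuration is bottom exactly when the input satisfies the formula. An existential formula can be compiled in polynomial time into a population protocol in the strict sense (pairwise interactions, fixed population) with polynomially many leaders. We also prove that the exponent must grow linearly with $k$, and that leaderless population protocols need exponentially many states for some existential formulas. The main tool is a cover of the inputs by sets of the form ``box plus lattice'' on which the formula is constant, all sharing one lattice of dimension $n^{O(k)}$.
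\end{abstract}

\section{Introduction}
Petri nets can be used as computing devices. The input is put on some places, actions fire in an uncontrolled order, and the net must settle on the right answer. This is how population protocols~\cite{AADFP06} and chemical reaction networks~\cite{CDS14} compute. The predicates computable in this way are exactly those definable in Presburger arithmetic~\cite{AAER07}. A place stands for a memory state of an agent or for a chemical species, so it matters how many places a given formula requires.

\medskip

For quantifier-free formulas a polynomial number is enough. This was proved by Blondin, Esparza, Genest, Helfrich and Jaax~\cite{BEGHJ20}, following~\cite{BEJ18}. Their protocols need no leaders, and such protocols can also be made fast~\cite{CGHE24}. The case of formulas with quantifiers is left open in~\cite{BEGHJ20}. When alternation is unrestricted, short formulas define triply exponential numbers~\cite{FR74}, whereas protocols only count up to doubly exponential ones~\cite{Leroux22podc,CEL23}, so polynomial protocols do not exist. For a bounded number of quantifier blocks, the only method we know of is to eliminate the quantifiers first. Already for one block this costs an exponential~\cite{Haase14,HKMMZ24}.

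\medskip

Our starting point is a translation in the opposite direction. The answer of a population protocol is determined by the bottom strongly-connected components of its reachability graph~\cite{EGLM17}. Leroux~\cite{Leroux22} gave a quantifier-free formula of doubly exponential size for the mutual reachability relation of a Petri net. His formula for bottom configurations keeps a quantifier, and he traces it to sets of the form
$$(I_1\times\cdots\times I_D)+\vec{L}$$
where the $I_j$ are intervals and $\vec{L}$ is a lattice. His paper ends by asking how to remove that quantifier. We ask instead how much quantification a small net can perform with it. It turns out to perform any fixed number of blocks.

\medskip

\textbf{Contribution}.
Let $\varphi$ be a prenex formula of size $n$ with $k\geq 1$ quantifier blocks and numbers in binary.
\begin{itemize}
\item We compute in time $n^{O(k)}$ a protocol for $\varphi$ that has one leader and may create and destroy agents. We also compute a Petri net whose initial configuration is bottom if, and only if, the input satisfies $\varphi$ (Theorem~\ref{thm:main}). The construction extends to functions (Corollary~\ref{cor:functions}).
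\item If $k=1$, we compute in polynomial time a population protocol for $\varphi$ with polynomially many leaders. For $k\geq 2$ we get one of size $n^{O(k)}$ that is correct on all populations above a doubly exponential bound (Theorem~\ref{thm:population}).
\item Some formulas with $2j$ blocks and size $O(jm)$ need $m^j$ places, whatever the leaders and the arc weights (Theorem~\ref{thm:blocks}). So the exponent $O(k)$ is optimal up to a constant factor.
\item Some existential formulas of size $O(n)$ need $2^{\Omega(n)}$ states in leaderless population protocols, although a single leader brings this down to a polynomial (Theorem~\ref{thm:leaderless}).
\end{itemize}
Thus, for existential formulas, the question of~\cite{BEGHJ20} has a positive answer with leaders and a negative one without. Our results concern size only, and we make no claim on the speed of the protocols.

The main new ingredient is Lemma~\ref{lem:witness}. It describes both $\varphi$ and its negation by boxes modulo one lattice of small dimension. The other ingredients adapt known ideas. The doubly exponential counters go back to Lipton~\cite{Lipton76} and to Mayr and Meyer~\cite{MM82}, and were used in protocols in~\cite{BEJ18,Czerner24}. Keeping a protocol reversible until a guess turns out to be right is an idea of~\cite{BEGHJ20}. Our treatment of one quantifier block is a variant of the one in~\cite{HKMMZ24}. The lower bounds use pumping arguments in the style of~\cite{AAER07,Leroux22podc,CEL23}; see~\cite{SLB26} for other recent state lower bounds.

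\medskip

\textbf{Outline}.
Part~\ref{part:tools} shows how to run space-bounded tests inside a reversible Petri net. Part~\ref{part:overview} derives all the theorems from two lemmas, which are proved in Part~\ref{part:witness} and Part~\ref{part:pump}. Part~\ref{part:conclusion} states two open problems.

\part{Compiling in Petri Nets}\label{part:tools}
This part builds the programming language in which our nets are written. The techniques are classical. We give proofs because we need reversibility together with a bound on the number of tokens.

\medskip

Vectors are written in bold face. We write $\vec{e}_j$ for a unit vector, $\norm{\vec{x}}$ for the one-norm, and $\normi{\vec{x}}$ for the maximum norm. A \emph{lattice} is a subgroup of $\setZ^D$. Logarithms are in base two.

A \emph{Petri net} over a finite set $P$ of \emph{places} is a finite set of \emph{actions} $a=(\vec{a}_-,\vec{a}_+)$ in $\setN^P\times\setN^P$. A \emph{configuration} is a vector of $\setN^P$. The action $a$ leads from $\vec{a}_-+\vec{c}$ to $\vec{a}_++\vec{c}$ for every configuration $\vec{c}$, and its \emph{displacement} is $\Delta(a)\eqdef\vec{a}_+-\vec{a}_-$. We write actions as reactions, such as $p+c\to q$, and reachability as $\reach$. A configuration is \emph{bottom} if it is reachable from every configuration that it can reach.

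\section{Reversible Machines}\label{sec:machines}
A \emph{machine} has finitely many \emph{states}, finitely many \emph{counters} ranging over $\setN$, and finitely many \emph{edges} $p\xrightarrow{w}q$. The label $w$ is a word of instructions $(+c)$ and $(-c)$, where $c$ is a counter. An edge can be crossed forwards by executing $w$. It can also be crossed backwards by executing the opposite instructions in the reverse order. A crossing is allowed if no counter becomes negative at any point. In particular, reachability in a machine is symmetric. The \emph{load} of an execution is the largest value of the sum of the counters, before or after any instruction.

We may cut an edge $p\xrightarrow{ww'}q$ into two edges through a fresh state. This does not change reachability between configurations with old states, since an execution that enters the fresh state and leaves it either undoes its last step or completes the crossing.

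Once every edge carries at most one instruction, a machine is a Petri net. The places are the states and the counters, and a single \emph{control token} marks the current state. An edge $p\xrightarrow{(+c)}q$ gives the actions $p\to q+c$ and $q+c\to p$, and the other edges are treated likewise.

\section{Large Constants}
An \emph{$N$-machine} is a machine that may also use instructions $(+Nc)$ and $(-Nc)$, which add $N$ to $c$ and subtract $N$ from $c$.

\begin{lemma}[after \cite{Lipton76,MM82}]\label{lem:clock}
Let $\mathcal{A}$ be an $N$-machine with $N=2^{2^i}$. We can compute in time polynomial in $|\mathcal{A}|+i$ a machine $\mathcal{A}'$ that has the states and counters of $\mathcal{A}$, and some private ones, with the following properties. Configurations of $\mathcal{A}$ are seen as configurations of $\mathcal{A}'$ whose private counters are zero.
\begin{itemize}
\item[$(i)$] If an execution of $\mathcal{A}'$ starts in a configuration of $\mathcal{A}$ and ends in a state of $\mathcal{A}$, then it ends in a configuration of $\mathcal{A}$, and $\mathcal{A}$ has an execution with the same ends.
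\item[$(ii)$] For every execution of $\mathcal{A}$ of load $t$, there is an execution of $\mathcal{A}'$ with the same ends and load at most $t+3N+1$.
\end{itemize}
\end{lemma}
\begin{proof}
An \emph{$N$-clock} is a machine with two states $\st{in}$ and $\st{out}$ and a special counter $\tau$. This counter may become negative and does not count in the load. It occurs only once, as an instruction $(+\tau)$ on an edge of length three, the \emph{tick edge}. Let $\vec{c}_{\st{in}}$ be the configuration with state $\st{in}$ and all counters zero. Let $\vec{c}_{\st{out}}$ be the one with state $\st{out}$, $\tau=N$, and all other counters zero. We require that:
\begin{itemize}
\item these are the only configurations with state $\st{in}$ or $\st{out}$ reachable from $\vec{c}_{\st{in}}$, and
\item some execution from $\vec{c}_{\st{in}}$ to $\vec{c}_{\st{out}}$ has load at most $3N$ and keeps $\tau$ in $\{0,\ldots,N\}$.
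\end{itemize}

We first build $\mathcal{A}'$ from a single copy of an $N$-clock. By cutting and reorienting edges, we can assume that each large instruction is alone on an edge $p\xrightarrow{(+Nc)}q$. For each such edge we take a fresh counter $\kappa$, and we replace the edge by $p\xrightarrow{(+\kappa)}\st{in}$ and $\st{out}\xrightarrow{(-\kappa)}q$. We also add a copy of the tick edge in which $(+\tau)$ is replaced by $(-\kappa)(+\kappa)(+c)$. Finally we delete the original tick edge and $\tau$.

An execution enters the clock either from some $p$ at $\st{in}$ or from some $q$ at $\st{out}$. The corresponding $\kappa$ is then one and the other fresh counters are zero. So only the tick edge and the two exits attached to $\kappa$ are usable. Until it leaves, the execution follows an execution of the clock from $\vec{c}_{\st{in}}$ or $\vec{c}_{\st{out}}$, with $c$ varying as $\tau$ does. It therefore leaves with zero private counters, and it has either no effect or the effect of a crossing of the original edge. This gives $(i)$. The second requirement on clocks gives $(ii)$. The argument is unchanged if $\mathcal{A}$ has a special counter of its own.

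It remains to build clocks. The following machine is a $2$-clock:
$$\st{in}\xrightarrow{(+\bar u)(+\bar u)}p\qquad p\xrightarrow{(-\bar u)(+u)(+\tau)}p\qquad p\xrightarrow{(-u)(-u)}\st{out}$$
Next, consider the following $N$-machine:
\begin{align*}
&\st{in}\xrightarrow{(+N\bar u)(+N\bar v)}p &&p\xrightarrow{(-\bar u)(+u)(+\tau)}p\\
&p\xrightarrow{(-Nu)(+N\bar u)(-\bar v)(+v)}p &&p\xrightarrow{(-N\bar u)(-Nv)}\st{out}
\end{align*}
In state $p$ we always have $u+\bar u=v+\bar v=N$ and $\tau=u+Nv$. Leaving to $\st{in}$ forces $u=v=0$, and leaving to $\st{out}$ forces $u=0$ and $v=N$. Counting from $0$ to $N^2$ takes load $2N$. Implementing this $N$-machine with an $N$-clock thus gives an $N^2$-clock, since $2N+3N+1\leq 3N^2$. Each squaring adds a constant to the size, so there is a $2^{2^i}$-clock of size $O(i+1)$.
\end{proof}

\section{Registers and Guards}
In an $N$-machine, a \emph{register} is a pair of counters $r,\bar r$ with $r+\bar r=N$. Its value is that of $r$. The instruction $(+N\bar r)$ \emph{opens} a register whose two counters are zero. It can be undone only when the value is zero. The words $(-\bar r)(+r)$ and $(-r)(+\bar r)$ increment and decrement the register. The words $(-N\bar r)(+N\bar r)$ and $(-Nr)(+Nr)$ test that its value is $0$ and $N$ respectively.

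The next lemma turns any space-bounded test into a reversible instruction. It combines uncomputation~\cite{Bennett73} with the fact that a deterministic computation can safely be made symmetric~\cite{LP82}.

\begin{lemma}\label{lem:guard}
Let $N=2^{2^i}$, let $\mathcal{T}$ be a deterministic Turing machine with a binary work tape, and let $r_1,\ldots,r_t$ be registers with $t\leq q$. We can compute in time polynomial in $|\mathcal{T}|+q$ a set of edges that link two states $p,p'$ through fresh states and use fresh \emph{work registers}, with the following property.

Let $\vec{c}$ and $\vec{c}'$ have states $p$ and $p'$ and equal counters, with all registers open and all work registers zero. Using these edges, $\vec{c}$ and $\vec{c}'$ reach no third configuration with state $p$ or $p'$. They reach each other only if $\mathcal{T}$ accepts $(N,r_1,\ldots,r_t)$ written in binary. They do reach each other if $\mathcal{T}$ accepts within space $q\log N$.
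\end{lemma}
\begin{proof}
We use the classical simulation of tapes by counters~\cite{FMR68}. The work tape is cut into $q$ pieces of $\log N$ bits, each held in a register. For each head, the index of the current piece or input number is kept in the state, and the position inside it is kept in a register. Bits are read and written by repeated halving and doubling. This gives a program of polynomial size that blocks when the tape is exhausted. It is deterministic, in the sense that at most one edge can be crossed forwards from any configuration.

We arrange three more properties. No edge enters the initial state, and the only edge leaving it tests that all work registers are zero. No edge leaves the accepting state. Each $r_j$ is touched only in order to copy it, by moving its content to a work register $r_j'$ and back, and every edge preserves $r_j+r_j'$.

Take two copies of this program over the same registers, with initial states $p$ and $p'$, and merge their accepting states. Forward crossing is still a partial function on configurations. Hence two configurations are connected if, and only if, their forward executions meet. The forward executions of $\vec{c}$ and $\vec{c}'$ are the same up to the copy in which they run. They meet if, and only if, they get to the accepting state.

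Finally, consider a configuration with state $p$ or $p'$ that is connected to $\vec{c}$ or $\vec{c}'$ by a non-empty execution. No edge enters $p$ or $p'$, so some edge can be crossed forwards from it, and its work registers are zero. The preserved sums show that it has the same counters as $\vec{c}$. So it is $\vec{c}$ or $\vec{c}'$.
\end{proof}

From now on, edges may carry \emph{guards}, written in square brackets, which stand for this construction. A guard changes nothing and can be crossed in both directions. It always blocks when its condition is false. When the condition is true, it blocks only for lack of space.

\part{Paper Overview}\label{part:overview}
A \emph{formula} $\varphi(\vec{x})$ consists of $k\geq 1$ non-empty \emph{blocks} of quantifiers over $\setZ$, each existential or universal, followed by a Boolean combination of atoms $\vec{a}\cdot\vec{z}\geq c$. Its \emph{size} $n\geq 2$ is its length, with numbers in binary and one symbol per variable. So there are at most $n$ variables and $n$ atoms, and all numbers are less than $2^n$ in absolute value. Quantifiers over $\setN$ and congruence atoms can be expressed at linear cost, the latter with quotient and remainder variables in the innermost block. We denote by $d\geq 1$ the number of free variables, and we view $\varphi$ as a map from $\setN^d$ to $\{0,1\}$.

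\medskip

A \emph{protocol} is a Petri net with $d$ \emph{input places}, a configuration of \emph{leaders}, and a partial map giving some places an \emph{output} in $\{0,1\}$. The configuration $\init(\vec{x})$ consists of the leaders together with $\vec{x}\in\setN^d$ on the input places. A configuration has output $o$ if it marks some place of output $o$ and no place of output $1-o$. It is \emph{$o$-stable} if every configuration reachable from it has output $o$. The protocol \emph{computes $\varphi$ on $\vec{x}$} if every configuration reachable from $\init(\vec{x})$ can reach a $\varphi(\vec{x})$-stable one. It \emph{computes $\varphi$} if it does so on every input.

A protocol is \emph{leaderless} if it has no leaders. It is a \emph{population protocol} if $\norm{\vec{a}_-}=\norm{\vec{a}_+}\leq 2$ for every action. Tokens and places are then also called agents and states. Our output convention is that of~\cite{BEGHJ20}. To make all agents display the answer in our population protocols, it suffices to give each of them a bit that copies the output of the control token.

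\section{Witnesses}\label{sec:witness}
We fix a formula $\varphi$ and put:
$$\ell\eqdef(2n+2)^{k+1}\qquad\qquad\eta\eqdef 2^{2\ell^2}\qquad\qquad M\eqdef\eta\,(\eta!)^k$$
Notice that $\ell=n^{O(k)}$ and $\log M\leq\eta^2$.

\medskip

A Petri net cannot test its unbounded counters for zero. When it abandons a guess, it never knows whether the tokens moved under that guess have all been moved back. We therefore give the counters a meaning that does not depend on the guess: their content is always equal to the input modulo one fixed lattice. A guess only says which counters ought to be empty. A wrong guess can then be refuted by exhibiting one token.

\medskip

For $\vec{b}\in\setZ^D$ and $Z\subseteq\{1,\ldots,D\}$, we introduce the following product of intervals:
$$\boxof(\vec{b},Z)\eqdef\{\vec{b}+\vec{y}\mid\vec{y}\in\setN^D,\ \vec{y}|_Z=\vec{0}\}$$
We consider pairs $(\vec{b},\vec{y})\in\setZ^D\times\setN^D$, where $\vec{b}$ is called the \emph{buffer}. Given $\vec{G}\subseteq\setZ^D$, a \emph{move} leads from $(\vec{b},\vec{y})$ to a pair of the form $(\vec{b}+\vec{g},\vec{y})$ with $\vec{g}\in\vec{G}$, or of the form $(\vec{b}\pm\vec{e}_j,\vec{y}\mp\vec{e}_j)$. Vectors of $\setZ^d$ are padded with zeros when seen in a larger dimension.

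\begin{lemma}\label{lem:witness}
There exist a dimension $D\geq d$, a finite set $\vec{G}=-\vec{G}$ spanning a lattice $\vec{L}\subseteq\setZ^D$, and two sets $W_0,W_1$ of pairs $(\vec{b},Z)$, called \emph{witnesses}, with the following properties.
\begin{itemize}
\item[$(i)$] If $(\vec{b},Z)\in W_o$, then $\varphi(\vec{x})=o$ for every $\vec{x}\in\setN^d$ in $\boxof(\vec{b},Z)+\vec{L}$.
\item[$(ii)$] For every $\vec{x}\in\setN^d$, there are a witness $(\vec{b},Z)\in W_{\varphi(\vec{x})}$ and a sequence of moves from $(\vec{0},\vec{x})$ to a pair $(\vec{b},\vec{y})$ with $\vec{y}|_Z=\vec{0}$. Every pair $(\vec{b}',\vec{y}')$ of this sequence satisfies $\normi{\vec{b}'}\leq\min\{M,\norm{\vec{x}}\}^2$ and $\norm{\vec{y}'}\leq\norm{\vec{x}}$.
\item[$(iii)$] We have $D\leq\ell^{O(1)}$, and $D$ is computable in time $\ell^{O(1)}$. Given $\varphi$, $\vec{b}$, $Z$ and $o$, the conditions $\vec{b}\in\vec{G}$ and $(\vec{b},Z)\in W_o$ are decidable in space $\ell^{O(1)}\log(\normi{\vec{b}}+M)$. If $k=1$, they are decidable in space $\ell^{O(1)}\log(\normi{\vec{b}}+2)$.
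\end{itemize}
\end{lemma}
\begin{proof}
See Part~\ref{part:witness}.
\end{proof}

\section{Compiling Formulas}\label{sec:compiling}
We build a machine that searches for a witness. It has a state $\st{start}$ and counters $\vec{y}=(y_1,\ldots,y_D)$. These are shared by sub-machines called \emph{levels}, one for each $i\in\{0,\ldots,4\ell^2\}$. The top level is enough when tokens can be created. The lower levels serve small populations.

\medskip

Level $i$ is an $N$-machine with $N=N_i\eqdef 2^{2^i}$. It has two arrays $s,s'$ of $8D$ registers, registers $z_{i,1},\ldots,z_{i,D}$ called \emph{flags}, and the work registers of its guards. The array $s$ encodes the buffer $\beta(s)\in\setZ^D$ defined by:
$$\beta(s)(j)\eqdef\sum_{t=0}^3(s_{j,t}-s_{j,t+4})N^t$$
Every vector of maximum norm at most $N^4$ has such an encoding. The flags encode the set $Z\eqdef\{j\mid z_{i,j}>0\}$. The level has its own states $h$, $h'$, $\st{done}_{i,0}$, $\st{done}_{i,1}$, and the following edges:
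\begin{itemize}
\item an edge from $\st{start}$ to $h$ that opens all the registers of the level;
\item a loop on $h$ for each flag and each register of $s'$, which increments it;
\item a loop on $h'$ for each register of $s$, which increments it;
\item an edge from $h$ to $h'$ labeled by $[\beta(s')-\beta(s)\in\vec{G}\cup\{\vec{0}\}]$;
\item for each $j$, two edges from $h$ to $h'$ labeled by $[\beta(s')=\beta(s)\pm\vec{e}_j]\,(\mp y_j)$;
\item for each $o$, an edge from $h$ to $\st{done}_{i,o}$ labeled by $[(\beta(s),Z)\in W_o]$.
\end{itemize}
The guards are implemented by Lemma~\ref{lem:guard}. We have $N_{4\ell^2}=2^{\eta^2}\geq M$. So, by Lemma~\ref{lem:witness}$(iii)$, we can choose $q=\ell^{O(1)}$ such that guards never lack space at the top level, and never lack space at any level if $k=1$. We then apply Lemma~\ref{lem:clock} to each level. The result is a machine $\mathcal{A}_\varphi$ computed in time $\ell^{O(1)}$.

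Let $\st{start}(\vec{x})$ be the configuration with state $\st{start}$, $\vec{y}=\vec{x}$, and all other counters zero. A configuration with state $\st{done}_{i,o}$ is \emph{clean} if there is no $j$ such that both $y_j$ and $z_{i,j}$ are positive.

\begin{lemma}\label{lem:machine}
There is $K=\ell^{O(1)}$ such that for every $\vec{x}\in\setN^d$:
\begin{itemize}
\item[$(i)$] If $\st{start}(\vec{x})$ reaches a clean configuration with state $\st{done}_{i,o}$, then $o=\varphi(\vec{x})$.
\item[$(ii)$] $\st{start}(\vec{x})$ reaches a clean configuration. If $k=1$ or $\norm{\vec{x}}\geq N_{4\ell^2}$, it does so with load at most $K(\norm{\vec{x}}+2)$.
\end{itemize}
\end{lemma}
\begin{proof}
An execution splits, at its visits to $\st{start}$, into executions of single levels. By Lemmas~\ref{lem:clock} and~\ref{lem:guard}, we can reason on the edges listed above. Define the current buffer $\vec{b}$ as $\vec{0}$ in state $\st{start}$, as $\beta(s)$ in states $h$ and $\st{done}_{i,o}$, and as $\beta(s')$ in state $h'$. Every edge, in both directions, preserves the property:
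$$\vec{b}+\vec{y}\in\vec{x}+\vec{L}$$
For the return to $\st{start}$, this is because all registers must then have value zero. In state $\st{done}_{i,o}$ we have $(\vec{b},Z)\in W_o$. If the configuration is clean, then $\vec{b}+\vec{y}\in\boxof(\vec{b},Z)$, and Lemma~\ref{lem:witness}$(i)$ gives $o=\varphi(\vec{x})$.

For $(ii)$, let $i$ be the top level if $k\geq 2$. If $k=1$, let $i$ be the largest level with $N_i\leq\norm{\vec{x}}+2$. In both cases $N_i^2\geq\min\{M,\norm{\vec{x}}\}$, so all the buffers of Lemma~\ref{lem:witness}$(ii)$ can be encoded at level $i$. We simulate a move as follows. In state $h$ we write the new buffer in $s'$. We cross to $h'$ by the edge of the move, we make $s$ equal to $s'$, and we cross back with difference $\vec{0}$. After the last move we write $Z$ in the flags and cross to $\st{done}_{i,\varphi(\vec{x})}$. This configuration is clean.

If a level has at most $t$ registers, the load is at most $\norm{\vec{x}}+tN_i+3N_i+1$. Under the stated assumption we have $N_i\leq\norm{\vec{x}}+2$, so we can take $K\eqdef t+4$.
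\end{proof}

\begin{theorem}\label{thm:main}
Given a formula $\varphi$ of size $n$ with $k$ blocks, we can compute in time $n^{O(k)}$:
\begin{itemize}
\item a protocol with one leader that computes $\varphi$, and
\item a Petri net with input places and one leader such that, for every $\vec{x}\in\setN^d$, the configuration $\init(\vec{x})$ is bottom if, and only if, $\varphi(\vec{x})=1$.
\end{itemize}
In both nets, every action consumes at most two tokens and produces at most two tokens.
\end{theorem}
\begin{proof}
We view $\mathcal{A}_\varphi$ as a Petri net. The leader is the control token on $\st{start}$, and the input places are $y_1,\ldots,y_d$. For all $i,o,j$ we add the following actions, and we do not add their inverses:
\begin{align*}
\st{done}_{i,o}&\to\st{sleep}_{i,o} & \st{sleep}_{i,o}+z_{i,j}&\to\st{look}_{i,o,j}+z_{i,j}\\
\st{look}_{i,o,j}&\to\st{sleep}_{i,o} & \st{look}_{i,o,j}+y_j&\to\st{done}_{i,o}+y_j
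\end{align*}
The places $\st{sleep}_{i,o}$ and $\st{look}_{i,o,j}$ have output $o$, and the other places have none. A configuration is \emph{asleep} if the control token is on one of these new places.

The new actions change no counter. If the net falls asleep in a configuration that is not clean, then it can always wake up, and it wakes up in that same configuration. If it falls asleep in a clean configuration, then it sleeps forever. It follows that every reachable configuration that is not asleep is reachable in $\mathcal{A}_\varphi$, and can therefore return to $\init(\vec{x})$.

So a reachable configuration either can return to $\init(\vec{x})$ or sleeps forever. In the second case it is $\varphi(\vec{x})$-stable by Lemma~\ref{lem:machine}$(i)$. By Lemma~\ref{lem:machine}$(ii)$, $\init(\vec{x})$ reaches a configuration of the second kind. Hence the protocol computes $\varphi$.

For the second net, we delete the actions $\st{done}_{i,1}\to\st{sleep}_{i,1}$. A configuration that sleeps forever is then reachable if, and only if, $\varphi(\vec{x})=0$. All other reachable configurations can return to $\init(\vec{x})$.
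\end{proof}

The same net can solve for some of the variables. When $\varphi$ is the graph of a function, the next statement says that this function is stably computed in the sense of~\cite{CDS14}.

\begin{corollary}\label{cor:functions}
Let $\varphi(\vec{x},\vec{v})$ be a formula of size $n$ with $k$ blocks such that for every $\vec{x}\geq\vec{0}$ some $\vec{v}\geq\vec{0}$ satisfies it. We can compute in time $n^{O(k)}$ a Petri net with one leader, input places and result places such that the following holds. Every configuration reachable from $\init(\vec{x})$ can reach one in which the result places hold a vector $\vec{v}$ with $\varphi(\vec{x},\vec{v})=1$ and can never change again.
\end{corollary}
\begin{proof}
For each counter $y_j$ that corresponds to a component of $\vec{v}$, add to $\mathcal{A}_\varphi$ a result counter $v_j$ and a loop on $\st{start}$ labeled by $(+y_j)(+v_j)$. The invariant of Lemma~\ref{lem:machine} becomes $\vec{b}+\vec{y}\in(\vec{x},\vec{v})+\vec{L}$, where $\vec{v}$ is the current content of the result counters. Add the sleeping actions for $o=1$ only. As before, a reachable configuration either can return to $\init(\vec{x})$ or sleeps forever, and in the second case $\varphi(\vec{x},\vec{v})=1$. From $\init(\vec{x})$ we can produce a solution $\vec{v}$ and then apply Lemma~\ref{lem:machine}$(ii)$.
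\end{proof}

We now fix the population. Since the search is reversible, running out of agents on a wrong attempt does no harm. We only need enough agents for one successful attempt.

\begin{theorem}\label{thm:population}
Given a formula $\varphi$ of size $n$ with $k$ blocks, we can compute in time $n^{O(k)}$ a population protocol with $n^{O(k)}$ states and leaders. If $k=1$, it computes $\varphi$ on every input. If $k\geq 2$, it computes $\varphi$ on every input $\vec{x}$ with $\norm{\vec{x}}\geq 2^{2^{4\ell^2}}$, where $\ell=(2n+2)^{k+1}$.
\end{theorem}
\begin{proof}
We start from the protocol of Theorem~\ref{thm:main}. Let $C$ be the number of counters of $\mathcal{A}_\varphi$, and let $K$ be given by Lemma~\ref{lem:machine}. One agent is the control token, and the others are \emph{carriers}. A carrier in state $(c,t)$, with $0\leq t\leq K$, holds $t$ tokens of the counter $c$. All the states $(c,0)$ are identified with one state $\st{free}$. The input states are $(y_1,1),\ldots,(y_d,1)$. The leaders are the control agent and $C+2$ free carriers.

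The control agent executes $(+c)$ by turning a carrier $(c,t)$ with $t<K$ into $(c,t+1)$. It executes $(-c)$ by the inverse interaction. In the sleeping actions, it observes a token of $c$ by meeting a carrier $(c,t)$ with $t\geq 1$. Finally, two carriers $(c,t)$ and $(c,t')$ with $t\geq 1$ and $t'<K$ may become $(c,t-1)$ and $(c,t'+1)$.

Summing the tokens held by the carriers maps executions of this protocol to executions of the original one. All interactions other than the sleeping actions can be undone. So, as in Theorem~\ref{thm:main}, a reachable configuration either can return to the initial one, or sleeps forever and is $\varphi(\vec{x})$-stable.

It remains to carry out the execution of Lemma~\ref{lem:machine}$(ii)$, whose load is at most $K(\norm{\vec{x}}+2)$. By exchanges between carriers, a counter of value $v$ can be packed into $\lceil v/K\rceil$ carriers. Every configuration of this execution thus fits into $\norm{\vec{x}}+2+C$ carriers, and that many are present. If we pack before each instruction, a suitable carrier is always available.
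\end{proof}

\begin{remark}
The two restrictions in Theorem~\ref{thm:population} are unlikely to be removable. A sentence can be decided by compiling it, with a dummy free variable, and exploring the resulting population protocol on a fixed input. This exploration takes polynomial space, and it takes polynomial time if the number of leaders is bounded. Truth is NP-hard for existential sentences and NEXP-complete for $\exists^*\forall^*$ sentences~\cite{Haase14}. So a polynomial-time compiler for $k=1$ with boundedly many leaders would give $\mathrm{P}=\mathrm{NP}$. One for $k=2$ that is correct on all inputs would give $\mathrm{PSPACE}=\mathrm{NEXP}$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
Our lower bounds are unconditional. They rest on a partial converse of Lemma~\ref{lem:witness}: on large inputs, every protocol is governed by one lattice together with sets of places. For $J\subseteq P$, we write $\setZ^J$ for the set of vectors of $\setZ^P$ that vanish outside $J$. We identify $\setZ^d$ with the vectors that vanish outside the input places.

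\begin{lemma}\label{lem:pump}
Consider a protocol over $P$ that computes $\varphi$ on all but finitely many inputs. There is a lattice $\vec{L}\subseteq\setZ^P$, spanned by displacements of actions if the protocol is leaderless, with the following property.

Let $(\vec{x}_s)_{s\geq 1}$ be a sequence of inputs that tends to infinity in every component and on which $\varphi$ has a constant value $o$. Then there are a set $J\subseteq P$ and a non-zero vector $\vec{u}\in\setN^d\cap(\vec{L}+\setZ^J)$, which is a difference of two members of the sequence, such that the following holds. For every $\vec{g}\in\setZ^d\cap(\vec{L}+\setZ^J)$ and every large enough $t\in\setN$, some member $\vec{x}$ of the sequence satisfies:
$$\varphi\big(\vec{x}+i(\vec{g}+t\vec{u})\big)=o\qquad\text{for all }i\in\setN$$
\end{lemma}
\begin{proof}
See Part~\ref{part:pump}.
\end{proof}

\begin{theorem}\label{thm:blocks}
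For all $j\geq 1$ and $m\geq 2$, there is a formula with two free variables, $2j$ blocks and size $O(jm)$ such that every protocol computing it on all but finitely many inputs has at least $m^j$ places.
\end{theorem}
\begin{proof}
We use the abbreviation technique of~\cite{FR74,Furer82}. Let $R_0(y,z,z')$ be $z'=2z\vee z'=2z+y$. Let $R_{i+1}(y,z,z')$ be:
$$\exists z_0\ldots z_m\,\forall w,w'\ \Big[z_0=z\wedge z_m=z'\wedge\Big(\bigvee_{t<m}(w=z_t\wedge w'=z_{t+1})\Rightarrow R_i(y,w,w')\Big)\Big]$$
Then $R_j$ describes $m^j$ steps of $R_0$, and its prenex form has $2j$ blocks and size $O(jm)$. The formula $\varphi(x,y)\eqdef R_j(y,y,x)$ says that $x=ry$ for some integer $r$ with $2^{m^j}\leq r<2^{m^j+1}$.

For each such $r$, we apply Lemma~\ref{lem:pump} to the sequence $(rs,s)_{s\geq 1}$. We get a set $J_r$ and a positive multiple $\vec{u}_r$ of $(r,1)$ in $\vec{L}+\setZ^{J_r}$. Assume that $J_r=J_{r'}$ with $r\neq r'$. We can then take $\vec{g}=\vec{u}_{r'}$ in the property for $r$. So $\varphi$ holds on all the points $\vec{x}+i\vec{w}$, where $\vec{x}$ is a positive multiple of $(r,1)$ and $\vec{w}=\vec{u}_{r'}+t\vec{u}_r$ is not parallel to $\vec{x}$. These points lie on pairwise distinct lines through the origin. This is impossible, since the solutions of $\varphi$ lie on finitely many such lines. Hence the $2^{m^j}$ sets $J_r$ are distinct, and $|P|\geq m^j$.
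\end{proof}

The next family of predicates is a classical source of long periods in existential formulas~\cite{Haase14,HKMMZ24}.

\begin{theorem}\label{thm:leaderless}
The predicate $\theta_n(x)$ that says ``$x$ has a divisor in $\{2,\ldots,2^n+1\}$'' has an existential formula of size $O(n)$.
\begin{itemize}
\item If a leaderless protocol with $p$ places, whose actions have entries at most $m$, computes $\theta_n$ on all but finitely many inputs, then $p\log(pm)=\Omega(2^n)$.
\item Some population protocol with $n^{O(1)}$ states and a single leader computes $\theta_n$.
\end{itemize}
\end{theorem}
\begin{proof}
The formula is:
$$\exists y,z_0,\ldots,z_n\quad z_0=0\ \wedge\ \bigwedge_{i<n}(z_{i+1}=2z_i\vee z_{i+1}=2z_i+y)\ \wedge\ x=z_n+2y$$

Let $\Pi$ be the product of the primes up to $2^n+1$. We apply Lemma~\ref{lem:pump} to the sequence $(1+s\Pi)_{s\geq 1}$, on which $\theta_n$ is false. The lattice $\vec{L}+\setZ^J$ is spanned by vectors of maximum norm at most $m$. It contains the positive input $u$, so the input $1$ lies in its rational span. By Cramer's rule, applied to a maximal independent subset of these vectors, the lattice contains an input $g$ with $1\leq g\leq p!\,m^p$.

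Assume that a prime $r\leq 2^n+1$ does not divide $g$, and let $t$ be a large multiple of $r$. Then $g+tu$ is invertible modulo $r$. So $r$ divides $x+i(g+tu)$ for some $i\in\setN$, which contradicts the lemma. Hence $\Pi$ divides $g$. Chebyshev's estimate $\log\Pi=\Omega(2^n)$ gives the first claim.

For the second claim, we apply Theorem~\ref{thm:population} to $\theta_n(x+B)$. The number $C+2$ of free carriers is polynomial in $n+\log B$, so it is at most $B$ for a suitable $B=n^{O(1)}$. We keep only the control agent as a leader. Before it enters $\st{start}$, it removes $B$ input tokens from the carriers one at a time, counting them in its state. After removing $t<B$ tokens, its state has output $\theta_n(t)$. If $x<B$, it ends with the right output. If $x\geq B$, it can always proceed to $\st{start}$, and there are then $x-B$ input tokens and $x\geq(x-B)+C+2$ carriers. The proof of Theorem~\ref{thm:population} uses nothing else about the initial configuration.
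\end{proof}

\part{Proof of Lemma~\ref{lem:witness}}\label{part:witness}
We first show that $\varphi(\vec{x})$ depends only on a residue of $\vec{x}$ and on the position of $\vec{x}$ with respect to exponentially many hyperplanes. We then show that all these hyperplanes come from one short list of linear equations, by choosing a sub-list. The lattice $\vec{L}$ records by how much each equation of the list fails.

\section{Eliminating One Block}
Let $\vec{H}\subseteq\setZ^e$ be finite and let $\mu\geq 1$ be an integer. Two vectors $\vec{z},\vec{z}'\in\setZ^e$ are \emph{$(\vec{H},\mu)$-equivalent} if $\vec{z}-\vec{z}'\in\mu\setZ^e$ and if, for every $\vec{a}\in\vec{H}$, the numbers $\vec{a}\cdot\vec{z}$ and $\vec{a}\cdot\vec{z}'$ are equal, or both at least $\mu$, or both at most $-\mu$. A set is \emph{$(\vec{H},\mu)$-saturated} if it is a union of equivalence classes. Its complement is then saturated too. We write $\ker\vec{a}$ for the space of rational vectors orthogonal to $\vec{a}$.

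\begin{lemma}\label{lem:block}
Let $m\geq 1$, and let $\vec{H}\subseteq\{-h,\ldots,h\}^{e+m}$ contain the unit vectors. Assume that $h'\eqdef(m+1)!\,h^{m+1}$ is at most $\eta$. There is a set $\vec{H}'\subseteq\{-h',\ldots,h'\}^e$ that contains the unit vectors and has the following properties.
\begin{itemize}
\item[$(i)$] For every $\vec{a}'\in\vec{H}'$, the space $\ker\vec{a}'$ is the projection on the first $e$ components of $\ker\vec{a}_0\cap\cdots\cap\ker\vec{a}_m$, for some $\vec{a}_0,\ldots,\vec{a}_m\in\vec{H}$.
\item[$(ii)$] If $\vec{S}\subseteq\setZ^{e+m}$ is $(\vec{H},\mu)$-saturated, then its projection $\vec{S}'\subseteq\setZ^e$ is $(\vec{H}',\mu\,\eta!)$-saturated. Moreover, for every $\vec{x}\in\vec{S}'$ there is $(\vec{x},\vec{y})\in\vec{S}$ with $\normi{\vec{y}}\leq 2\eta^2\mu+\eta\norm{\vec{x}}$.
\end{itemize}
\end{lemma}
\begin{proof}
The \emph{tail} $\hat{\vec{a}}$ of $\vec{a}\in\vec{H}$ consists of its last $m$ components. A \emph{basis} is a sequence $\vec{a}_1,\ldots,\vec{a}_m$ in $\vec{H}$ with linearly independent tails. Given a basis and $\vec{a}_0\in\vec{H}$, consider the square matrix with rows $(\hat{\vec{a}}_i,\ \vec{a}_i\cdot(\vec{x},\vec{y}))$ for $i=1,\ldots,m,0$. Its determinant does not depend on $\vec{y}$, because the contribution of $\vec{y}$ to the last column is a combination of the other columns. So the determinant is of the form $\vec{a}'\cdot\vec{x}$, with $\normi{\vec{a}'}\leq h'$. Expanding it along the last column gives:
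\begin{equation}\label{eq:det}
\vec{a}'\cdot\vec{x}=\sum_{i=0}^m\delta_i\ \vec{a}_i\cdot(\vec{x},\vec{y})
\end{equation}
Here the $\delta_i$ are integers with $|\delta_i|\leq m!\,h^m$, and $\delta_0\neq 0$ is the determinant of the tails of the basis. Let $\vec{H}'$ be the set of all these vectors $\vec{a}'$. It contains the unit vectors: take the last $m$ unit vectors as a basis and another unit vector as $\vec{a}_0$.

For every $\vec{x}\in\setQ^e$, exactly one $\vec{y}\in\setQ^m$ satisfies $\vec{a}_i\cdot(\vec{x},\vec{y})=0$ for $1\leq i\leq m$. For this $\vec{y}$, identity~\eqref{eq:det} reads $\vec{a}'\cdot\vec{x}=\delta_0\,\vec{a}_0\cdot(\vec{x},\vec{y})$. This proves $(i)$.

\medskip

Let $\vec{x}\in\vec{S}'$. We say that $\vec{a}\in\vec{H}$ is \emph{tight} at $\vec{y}$ if $|\vec{a}\cdot(\vec{x},\vec{y})|\leq 2\eta\mu$. We choose $\vec{y}$ with $(\vec{x},\vec{y})\in\vec{S}$ such that the tails of the tight vectors have maximal rank, and we claim that this rank is $m$.

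Assume not. We extend a maximal independent family of these tails, by unit vectors, to $m-1$ independent vectors. Their cofactors form a non-zero vector $\vec{g}\in\setZ^m$ that is orthogonal to the tails of all tight vectors. For every $\vec{a}\in\vec{H}$, the number $\hat{\vec{a}}\cdot\vec{g}$ is an $m\times m$ determinant with entries bounded by $h$, so $|\hat{\vec{a}}\cdot\vec{g}|\leq\eta$. We say that $\vec{a}$ is \emph{moving} if $\hat{\vec{a}}\cdot\vec{g}\neq 0$. Some unit vector $\vec{a}$ is moving, and it is not tight at $\vec{y}$. Up to changing the sign of $\vec{g}$, the numbers $\hat{\vec{a}}\cdot\vec{g}$ and $\vec{a}\cdot(\vec{x},\vec{y})$ have opposite signs.

Put $\vec{y}_t\eqdef\vec{y}+t\mu\vec{g}$. The value $\vec{a}\cdot(\vec{x},\vec{y}_t)$ moves towards zero by steps of at most $\eta\mu$. So there is a least $t\in\setN$ such that some moving vector is tight at $\vec{y}_t$. Before that time, all moving vectors have values larger than $2\eta\mu$ in absolute value. One more step keeps their signs and leaves them larger than $\mu$ in absolute value. Hence $(\vec{x},\vec{y}_0),\ldots,(\vec{x},\vec{y}_t)$ are $(\vec{H},\mu)$-equivalent, and $(\vec{x},\vec{y}_t)\in\vec{S}$. The vectors that were tight at $\vec{y}$ are still tight at $\vec{y}_t$, and so is a moving vector. The rank has increased, a contradiction.

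So there is a basis $\vec{a}_1,\ldots,\vec{a}_m$ of vectors that are tight at $\vec{y}$. Cramer's rule gives:
$$\normi{\vec{y}}\leq m!\,h^{m-1}(2\eta\mu+h\norm{\vec{x}})\leq 2\eta^2\mu+\eta\norm{\vec{x}}$$

Now let $\vec{x}'$ be $(\vec{H}',\mu\,\eta!)$-equivalent to $\vec{x}$. Let $\vec{y}'$ be the rational vector such that $\vec{a}_i\cdot(\vec{x}',\vec{y}')=\vec{a}_i\cdot(\vec{x},\vec{y})$ for $1\leq i\leq m$. By Cramer's rule, $\delta_0(\vec{y}'-\vec{y})$ is the image of $\vec{x}'-\vec{x}$ by an integer matrix. Since $\delta_0$ divides $\eta!$, we get $\vec{y}'-\vec{y}\in\mu\setZ^m$. For $\vec{a}_0\in\vec{H}$, identity~\eqref{eq:det} gives
$$\delta_0\,\vec{a}_0\cdot(\vec{x},\vec{y})=\vec{a}'\cdot\vec{x}-c\qquad\qquad\delta_0\,\vec{a}_0\cdot(\vec{x}',\vec{y}')=\vec{a}'\cdot\vec{x}'-c$$
with the same $c\eqdef\sum_{i=1}^m\delta_i\,\vec{a}_i\cdot(\vec{x},\vec{y})$. By tightness, $|c|+|\delta_0|\mu\leq 2\eta^2\mu\leq\mu\,\eta!$. It follows that $\vec{a}_0\cdot(\vec{x},\vec{y})$ and $\vec{a}_0\cdot(\vec{x}',\vec{y}')$ are equal, or both at least $\mu$, or both at most $-\mu$. Hence $(\vec{x}',\vec{y}')$ is $(\vec{H},\mu)$-equivalent to $(\vec{x},\vec{y})$, and $\vec{x}'\in\vec{S}'$.
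\end{proof}

\section{Frames}
A \emph{frame} over $\setQ^e$ is a finite list $F$ of linear forms $f(\vec{x},\vec{u})$ with integer coefficients. Here $\vec{x}$ ranges over $\setQ^e$, and $\vec{u}\in\setQ^R$ is a vector of \emph{auxiliary} variables. A sub-list $E$ of $F$ \emph{selects} the following subspace of $\setQ^e$:
$$V(E)\eqdef\{\vec{x}\mid\exists\vec{u}\ \ f(\vec{x},\vec{u})=0\text{ for all }f\in E\}$$

\begin{example}
Take auxiliary variables $u_0,\ldots,u_t$. Take the forms $u_0$ and $x-u_t$, and for each $i<t$ the two forms $u_{i+1}-2u_i$ and $u_{i+1}-2u_i-y$. This frame has $2t+2$ forms. By keeping one form from each pair, we can select any of the $2^t$ lines $x=ry$ with $r\in\{0,\ldots,2^t-1\}$.
\end{example}

\begin{lemma}\label{lem:frame}
We can compute in time $\ell^{O(1)}$ a frame $F$ over $\setQ^d$ with $|F|\leq\ell$, $d(R+1)\leq\ell$, and coefficients bounded by $2^n$, with the following property. Let $\vec{H}$ be the set of vectors in $\{-\eta,\ldots,\eta\}^d$ whose kernel can be selected in $F$. Then $\vec{H}$ contains the unit vectors, and the subset of $\setZ^d$ defined by $\varphi$ is $(\vec{H},M)$-saturated.
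\end{lemma}
\begin{proof}
Let $\vec{S}_i$ be the set defined by the sub-formula of $\varphi$ that contains the $i$ innermost blocks. Put $\mu_i\eqdef\eta(\eta!)^i$ and $h_i\eqdef 2^{n(2n+2)^i}$. For $m\leq n$ and $i<k$ we have $(m+1)!\,h_i^{m+1}\leq h_{i+1}\leq\eta$. We build sets $\vec{H}_i$ and frames $F_i$ such that:
\begin{itemize}
\item $\vec{H}_i$ contains the unit vectors and has entries bounded by $h_i$,
\item $\vec{S}_i$ is $(\vec{H}_i,\mu_i)$-saturated, and
\item the kernel of every vector of $\vec{H}_i$ can be selected in $F_i$.
\end{itemize}

The set $\vec{H}_0$ consists of the unit vectors and the coefficient vectors of the atoms. The frame $F_0$ lists the corresponding forms, at most $2n$ of them, and has no auxiliary variable. The set $\vec{S}_0$ is saturated because the constants of the atoms are less than $\eta$ in absolute value.

Assume that the next block has $m$ variables. We obtain $\vec{H}_{i+1}$ from Lemma~\ref{lem:block}. We apply that lemma to $\vec{S}_i$ if the block is existential, and to its complement if the block is universal. The frame $F_{i+1}$ consists of $m+1$ copies of $F_i$. The copies have disjoint sets of auxiliary variables and share the other variables. The $m$ shared variables of the block then become auxiliary too. By Lemma~\ref{lem:block}$(i)$, the kernel of a vector of $\vec{H}_{i+1}$ is obtained by selecting one kernel in each copy.

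Each block multiplies both $|F|$ and $R+1$ by $m+1\leq n+1$, and it creates no new coefficient. So $F\eqdef F_k$ has the stated size. Finally, $\mu_k=M$ and $\vec{H}_k\subseteq\vec{H}$.
\end{proof}

We fix this frame $F$ and this set $\vec{H}$. Notice that $\vec{H}=-\vec{H}$. The next lemma decomposes an input along lines that can be selected with $d$ copies of $F$.

\begin{lemma}\label{lem:rays}
Every $\vec{x}\in\setN^d$ is a sum of at most $d$ terms $t_j\vec{p}_j$, with $t_j\in\setQ_{\geq 0}$ and $\vec{p}_j$ a non-zero vector of $\{0,\ldots,\eta\}^d$, such that:
\begin{itemize}
\item[$(i)$] For every $\vec{a}\in\vec{H}$, the numbers $\vec{a}\cdot\vec{p}_j$ are all non-negative or all non-positive.
\item[$(ii)$] For every $j$, there are sub-lists $E_{j,1},\ldots,E_{j,d}$ of $F$ with $\bigcap_l V(E_{j,l})=\setQ\vec{p}_j$. There are also vectors $\vec{u}_{j,l}\in\{-\eta,\ldots,\eta\}^R$ such that $f(\vec{p}_j,\vec{u}_{j,l})=0$ for all $f\in E_{j,l}$.
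\end{itemize}
\end{lemma}
\begin{proof}
Consider the cone of the vectors $\vec{z}\in\setQ^d$ such that $\vec{a}\cdot\vec{z}\geq 0$ for every $\vec{a}\in\vec{H}$ with $\vec{a}\cdot\vec{x}\geq 0$. It contains $\vec{x}$. It is included in $\setQ_{\geq 0}^d$, so it is pointed. It is therefore generated by its extreme rays, and each of them spans a line that is the intersection of the kernels of $d-1$ vectors of $\vec{H}$~\cite[Chapter~8]{Schrijver86}. By Carath\'eodory's theorem, $\vec{x}$ is a sum of vectors from at most $d$ extreme rays. Property $(i)$ holds for any vectors of the cone, because $\vec{H}=-\vec{H}$.

Consider the $j$th ray. Let $E_{j,1},\ldots,E_{j,d-1}$ select its $d-1$ kernels, and let $E_{j,d}$ be empty. The equations $f(\vec{p},\vec{u}_l)=0$, for $1\leq l\leq d$ and $f\in E_{j,l}$, form a homogeneous system in $d(R+1)\leq\ell$ unknowns. By Cramer's rule, its solution space is spanned by integer vectors with entries bounded by $\ell!\,2^{n\ell}\leq\eta$. The $\vec{p}$-components of the solutions form the line spanned by the ray. So one of these integer vectors has $\vec{p}\neq\vec{0}$, and up to a change of sign this $\vec{p}$ lies on the ray.
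\end{proof}

\section{Proof of Lemma~\ref{lem:witness}}
In this section $j$ and $l$ range over $\{1,\ldots,d\}$, and $f$ ranges over $F$. We put $D\eqdef d+d^2+2d^2|F|$. A vector of $\setZ^D$ consists of an \emph{input part} $\vec{v}\in\setZ^d$, of vectors $\vec{v}_j\in\setZ^d$, and of numbers $w^+_{j,l,f}$ and $w^-_{j,l,f}$.

Let $\lambda$ be the linear map that sends parameters $\vec{r}_j\in\setZ^d$, $\vec{u}_{j,l}\in\setZ^R$ and $\gamma_{j,l,f}\in\setZ$ to the vector of $\setZ^D$ given by:
$$\vec{v}=-M\sum_j\vec{r}_j\qquad\vec{v}_j=\vec{r}_j\qquad w^+_{j,l,f}=f(\vec{r}_j,\vec{u}_{j,l})+\gamma_{j,l,f}\qquad w^-_{j,l,f}=\gamma_{j,l,f}$$
Let $\vec{G}$ consist of the images by $\lambda$ of the unit vectors and of their opposites. So $\vec{L}$ is the image of $\lambda$, and the entries of the vectors of $\vec{G}$ are bounded by $M$.

Given a set $Z$ of coordinates, let $E_{j,l}(Z)$ be the list of the forms $f$ such that both coordinates $w^+_{j,l,f}$ and $w^-_{j,l,f}$ are in $Z$. We put $V_j(Z)\eqdef\bigcap_l V(E_{j,l}(Z))$. The set $W_o$ consists of the pairs $(\vec{b},Z)$ such that:
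\begin{itemize}
\item[(a)] $\vec{b}\in\setN^d$, and $Z$ contains the $d$ input coordinates;
\item[(b)] for every $j$ there is $\vec{p}_j\in\{0,\ldots,\eta\}^d$, possibly zero, such that $V_j(Z)=\setQ\vec{p}_j$ and such that $\vec{a}\cdot\vec{p}_j>0$ implies $\vec{a}\cdot\vec{b}\geq M$ for every $\vec{a}\in\vec{H}$;
\item[(c)] $\varphi(\vec{b})=o$.
\end{itemize}

\subsection{Property $(i)$}
Let $(\vec{b},Z)\in W_o$. Assume that $\vec{b}+\vec{y}=\vec{x}+\lambda(\vec{r},\vec{u},\gamma)$, where $\vec{x}\in\setN^d$, $\vec{y}\in\setN^D$ and $\vec{y}|_Z=\vec{0}$. The input part of this equality gives:
$$\vec{x}=\vec{b}+M\sum_j\vec{r}_j$$
The parts $\vec{v}_j$ give $\vec{r}_j\geq\vec{0}$. The remaining coordinates give $f(\vec{r}_j,\vec{u}_{j,l})=0$ for all $f\in E_{j,l}(Z)$. Hence $\vec{r}_j\in V_j(Z)$, and $\vec{r}_j$ is a non-negative multiple of $\vec{p}_j$.

Let $\vec{a}\in\vec{H}$. If $\vec{a}\cdot\vec{p}_j=0$ for all $j$, then $\vec{a}\cdot\vec{x}=\vec{a}\cdot\vec{b}$. Otherwise, up to replacing $\vec{a}$ by $-\vec{a}$, some $\vec{a}\cdot\vec{p}_j$ is positive, and $\vec{a}\cdot\vec{b}\geq M$ by (b). No $\vec{a}\cdot\vec{p}_{j'}$ is negative, since (b) would then give $-\vec{a}\cdot\vec{b}\geq M$. So $\vec{a}\cdot\vec{x}\geq\vec{a}\cdot\vec{b}\geq M$. We have shown that $\vec{x}$ and $\vec{b}$ are $(\vec{H},M)$-equivalent. By Lemma~\ref{lem:frame}, $\varphi(\vec{x})=\varphi(\vec{b})=o$.

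\subsection{Property $(ii)$}
We decompose $\vec{x}=\sum_jt_j\vec{p}_j$ by Lemma~\ref{lem:rays}. An index $j$ is \emph{active} if it occurs in this sum with $t_j\geq 2M$. We put $c_j\eqdef\lfloor t_j/M\rfloor-1$ if $j$ is active, and $c_j\eqdef 0$ otherwise. Let:
$$\vec{b}\eqdef\vec{x}-M\sum_jc_j\vec{p}_j=\sum_j(t_j-Mc_j)\vec{p}_j$$
The coefficients $t_j-Mc_j$ lie in $[0,2M)$, and they are at least $M$ for active indices. So $\vec{b}\in\setN^d$, $\vec{b}\leq\vec{x}$, and $\normi{\vec{b}}\leq 2dM\eta\leq M^2$.

We let $Z$ consist of the input coordinates and of the coordinates $w^\pm_{j,l,f}$ with $f\in E_{j,l}$. For an active index $j$, the lists $E_{j,l}$ are those of Lemma~\ref{lem:rays}. For any other index, $E_{j,l}$ is a list that selects $\ker\vec{e}_l$, so that $V_j(Z)=\{\vec{0}\}$ and (b) holds with the zero vector. If $j$ is active and $\vec{a}\cdot\vec{p}_j>0$, then Lemma~\ref{lem:rays}$(i)$ gives $\vec{a}\cdot\vec{b}\geq M\,\vec{a}\cdot\vec{p}_j\geq M$. Hence $(\vec{b},Z)\in W_{\varphi(\vec{b})}$.

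For an active index $j$, we choose parameters as follows. We take $\vec{r}_j=\vec{p}_j$, the vectors $\vec{u}_{j,l}$ of Lemma~\ref{lem:rays}, and $\gamma_{j,l,f}=\max\{0,-f(\vec{p}_j,\vec{u}_{j,l})\}$. The parameters of the other indices are zero. The image by $\lambda$ has the form $\vec{y}_j-M\vec{p}_j$, where $\vec{y}_j\in\setN^D$ vanishes on $Z$. Since $|f(\vec{p}_j,\vec{u}_{j,l})|\leq\ell 2^n\eta$, we have:
$$\norm{\vec{y}_j}\leq\ell\eta+\ell^32^n\eta\leq\eta^2\leq M$$
The parameters have one-norm at most $2\eta^2$. So $\vec{y}_j-M\vec{p}_j$ is a sum of at most $2\eta^2$ vectors of $\vec{G}$.

A \emph{round} for $j$ starts and ends with a zero buffer. It moves $M\vec{p}_j$ from the counters to the buffer. It then adds these vectors of $\vec{G}$, after which the buffer is $\vec{y}_j$. It finally moves $\vec{y}_j$ to the counters. During a round, the entries of the buffer are bounded by $M\eta+2\eta^2M\leq M^2$. The round removes at least $M$ tokens from the counters before it returns at most $M$.

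Starting from $(\vec{0},\vec{x})$, we perform $c_j$ rounds for each active $j$, and we then move the remaining input $\vec{b}$ to the buffer. We end in $(\vec{b},\vec{y})$ with $\vec{y}=\sum_jc_j\vec{y}_j$, which vanishes on $Z$. The counters never hold more than $\norm{\vec{x}}$ tokens, and the buffer is always bounded by $M^2$. If $\norm{\vec{x}}<M$, then no index is active and the buffer is bounded by $\norm{\vec{x}}$. Finally, moves preserve the class of $\vec{b}+\vec{y}$ modulo $\vec{L}$, so property $(i)$ gives $\varphi(\vec{b})=\varphi(\vec{x})$.

\subsection{Property $(iii)$}
The frame $F$ and the number $D$ are computed in time $\ell^{O(1)}$. To compare a number $t$ with $M$, we multiply the factors of $M$ one at a time and stop as soon as the product exceeds $|t|$. This takes space $\ell^{O(1)}+O(\log(|t|+2))$, and it settles membership in $\vec{G}$.

For condition (b), we enumerate the vectors $\vec{p}_j$ and $\vec{a}$, whose entries are bounded by $\eta$. We decide $\vec{a}\in\vec{H}$ by enumerating the sub-lists of $F$. Equality of subspaces is decided by Gaussian elimination. So (a) and (b) are decided in space $\ell^{O(1)}\log(\normi{\vec{b}}+2)$.

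For condition (c), consider the $i$th block from the inside, and let $\vec{z}$ be the values of the outer variables. By Lemma~\ref{lem:block}$(ii)$, the variables of this block can be restricted to absolute values at most $2\eta^2\mu_{i-1}+\eta\norm{\vec{z}}$, where $\mu_{i-1}=\eta(\eta!)^{i-1}$. So $\varphi(\vec{b})$ is evaluated by exhaustive search over numbers with $\ell^{O(1)}+O(\log(\normi{\vec{b}}+\mu_{k-1}))$ bits. In general $\mu_{k-1}\leq M$, and for $k=1$ we have $\log\mu_{k-1}=2\ell^2$. This gives both space bounds and ends the proof of Lemma~\ref{lem:witness}.

\part{Proof of Lemma~\ref{lem:pump}}\label{part:pump}
We find one finite graph that all large inputs can be made to traverse. It is an unfolding in the sense of~\cite{Leroux22}, chosen at the bottom as in~\cite{Leroux22podc}. The lattice is spanned by its cycles. Let $m\geq 1$ bound the entries of the actions.

\section{A Common Unfolding}
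We write $\vec{c}\Rightarrow\vec{c}'$ if $\vec{c}+\vec{x}\reach\vec{c}'$ for some input $\vec{x}\in\setN^d$. This relation is transitive. Let $\vec{R}$ be the set of configurations reachable from initial ones. For $\vec{c}\in\vec{R}$, let $U(\vec{c})$ be the set of places that are unbounded on $\{\vec{c}'\mid\vec{c}\Rightarrow\vec{c}'\}$. It contains the input places.

We choose $\vec{c}_0\in\vec{R}$ such that $U\eqdef U(\vec{c}_0)$ is minimal for inclusion, and we put $I\eqdef P\setminus U$. Among the configurations with this set $U$, we choose $\vec{c}_0$ such that the finite set $Q\eqdef\{\vec{c}|_I\mid\vec{c}_0\Rightarrow\vec{c}\}$ is minimal too. Every $\vec{c}$ with $\vec{c}_0\Rightarrow\vec{c}$ then yields the same sets $U$ and $Q$.

Let $T$ be the set of triples $(\vec{c}|_I,a,\vec{c}'|_I)$ such that $\vec{c}_0\Rightarrow\vec{c}$ and the action $a$ leads from $\vec{c}$ to $\vec{c}'$. Every execution from a configuration $\vec{c}_0+\vec{x}$ projects to a path of the finite graph $(Q,T)$. This graph is strongly-connected, by minimality of $Q$. Conversely, a path of length $t$ from $\vec{c}|_I$ can be executed from $\vec{c}$ as soon as $\vec{c}$ has at least $tm$ tokens on each place of $U$.

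Let $\vec{L}$ be the lattice spanned by the displacements of the cycles of $(Q,T)$. Assume that the protocol is leaderless. Then $\vec{c}\Rightarrow\vec{c}+\vec{c}'$ for all $\vec{c},\vec{c}'\in\vec{R}$, so every place that is marked somewhere in $\vec{R}$ belongs to $U$. Hence $Q$ has one element, every transition is a cycle, and $\vec{L}$ is spanned by displacements of actions.

\begin{lemma}\label{lem:large}
For every $s\in\setN$, there is a configuration $\vec{c}$ with $\vec{c}_0\Rightarrow\vec{c}$ that has at least $s$ tokens on each place of $U$.
\end{lemma}
\begin{proof}
We prove this for every subset $U'$ of $U$ and all $s$, by induction on $U'$. The empty set is trivial. Let $p\in U\setminus U'$. The configurations $\vec{c}$ such that $\vec{c}\Rightarrow\vec{c}'$ for some $\vec{c}'$ with $\vec{c}'(p)\geq s$ form an upward-closed set. It has finitely many minimal elements, by Dickson's lemma. So there is a bound $t$ such that, from any configuration of this set, some input and at most $t$ actions put $s$ tokens on $p$. This set contains every $\vec{c}$ with $\vec{c}_0\Rightarrow\vec{c}$, since $p\in U(\vec{c})$. By induction, we first put $s+tm$ tokens on each place of $U'$. We then fill $p$ with at most $t$ actions, which leaves at least $s$ tokens on each place of $U'$.
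\end{proof}

\section{Proof of Lemma~\ref{lem:pump}}
Let $\vec{x}_0$ be an input with $\init(\vec{x}_0)\reach\vec{c}_0$, and let $(\vec{x}_s)_{s\geq 1}$ be as in the statement. After passing to a subsequence, we can assume that there are executions
$$\init(\vec{x}_s)\reach\vec{c}_0+\vec{x}_s-\vec{x}_0\reach\vec{c}_s\reach\vec{y}_s$$
with the following properties. The configuration $\vec{c}_s$ has at least $s$ tokens on each place of $U$. The middle execution uses each transition of $T$ at least $s$ times. The configuration $\vec{y}_s$ is $o$-stable. Indeed, for a large enough input, Lemma~\ref{lem:large} provides enough tokens to execute $s$ times a cycle that contains all transitions, and to keep $s$ tokens on each place of $U$. The last execution exists because the protocol is correct on large inputs.

Let $\pi_s\in\setN^T$ count the transitions used by the last two executions, and extend $\Delta$ linearly to $\setZ^T$. We have:
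$$\vec{y}_s=\vec{c}_0-\vec{x}_0+\vec{x}_s+\Delta(\pi_s)$$
We pass to a further subsequence in which all components of $\vec{x}_s$ and $\pi_s$ are strictly increasing, and each component of $\vec{y}_s$ is either constant or strictly increasing. Let $J$ be the set of places of the second kind. It is included in $U$. We put:
$$\vec{u}\eqdef\vec{x}_2-\vec{x}_1\qquad\qquad\pi\eqdef\pi_2-\pi_1\qquad\qquad\vec{v}\eqdef\vec{y}_2-\vec{y}_1=\vec{u}+\Delta(\pi)$$
The vector $\vec{v}$ is positive on $J$ and zero elsewhere. The paths counted by $\pi_1$ and $\pi_2$ have the same ends. So $\pi$ is a circulation, meaning that its inflow and outflow agree at every state, and it is positive on every transition. In particular $\Delta(\pi)\in\vec{L}$, and $\vec{u}\in\vec{L}+\setZ^J$.

\medskip

Now let $\vec{g}\in\setZ^d\cap(\vec{L}+\setZ^J)$. There is a circulation $\pi'\in\setZ^T$ such that $\vec{v}'\eqdef\vec{g}+\Delta(\pi')$ is in $\setZ^J$. Let $t$ be large enough that $\vec{g}+t\vec{u}\geq\vec{0}$, that $\vec{v}'+t\vec{v}\geq\vec{0}$, and that $\pi'+t\pi$ is positive on every transition. By Euler's lemma, $\pi'+t\pi$ counts the transitions of a cycle that visits every state of $Q$. For $s$ large enough, a rotation of this cycle can be executed from $\vec{c}_s$. Hence:
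$$\vec{c}_s+(\vec{g}+t\vec{u})\reach\vec{c}_s+(\vec{v}'+t\vec{v})$$
Both vectors in parentheses are non-negative, so we can repeat this $i$ times. We get:
$$\init\big(\vec{x}_s+i(\vec{g}+t\vec{u})\big)\reach\vec{c}_s+i(\vec{v}'+t\vec{v})\reach\vec{y}_s+i(\vec{v}'+t\vec{v})$$
The last configuration agrees with $\vec{y}_s$ outside $J$, so it is below $\vec{y}_{s'}$ for some $s'$. No execution from $\vec{y}_{s'}$ marks a place of output $1-o$. By monotonicity, the same holds from the smaller configuration, which therefore reaches no $(1-o)$-stable configuration. For $s$ large enough, the protocol is correct on all inputs above $\vec{x}_s$. It follows that $\varphi(\vec{x}_s+i(\vec{g}+t\vec{u}))=o$ for every $i\in\setN$, which ends the proof of Lemma~\ref{lem:pump}.

\part{Conclusion}\label{part:conclusion}
A Petri net with a leader can evaluate any fixed number of Presburger quantifier blocks with polynomially many places. Its reversible part explores a coset of one lattice, and its bottom components correspond to boxes on which the formula is constant. The sets that carry the remaining quantifier in the description of bottom configurations in~\cite{Leroux22} are thus expressive enough for bounded alternation. For existential formulas the same method works with a fixed population, and Theorem~\ref{thm:leaderless} shows that it cannot work without leaders.

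\medskip

Two questions remain open. Our protocols find a witness by an undirected search, and we do not know whether existential formulas have protocols that are both small and fast, as quantifier-free formulas do~\cite{CGHE24}. Also, the formula of Theorem~\ref{thm:leaderless} relies on disjunctions. We do not know whether a single set $(I_1\times\cdots\times I_D)+\vec{L}$, given by intervals and generators in binary, always has a leaderless population protocol of polynomial size.

\end{document}
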